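# Best Arm Identification for Decreasing Bandits at the Critical Rate of Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a decreasing bandit, each arm is a learning algorithm whose expected loss falls with its pull count $\tau$. We ask whether the best arm can be found when all arms converge to the same limit at the rate $\tau^{-1/2}$. Existing models exclude this case or give vacuous error bounds for it, because the gaps shrink as fast as the standard error of a sample mean. We show that the optimal error probability is a power of the budget, and we determine that power for every instance and any number of arms. A parameter-free halving algorithm attains it, and knowing all the loss curves up to their labels does not improve it. The problem has two phase transitions in the signal-to-noise ratio $C$. With equal gaps, the budget needed for $K$ arms is linear if $C>1$ and is $K^{1/C+o(1)}$ if $C<1$. In the fixed-confidence setting, at small error levels, a finite expected stopping time is possible exactly when $C>2$. Under a self-similar noise model, the same results hold for every rate of decay.

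## 1 INTRODUCTION

Suppose that $K$ optimization algorithms are available for one objective function, and that we may run them for $T$ steps in total before choosing one. Takemori, Umeda, and Gopalan (2024) formulated this as best arm identification (BAI) for *decreasing bandits*. In their model, the $\tau$-th pull of arm $i$ has expected loss

$$\mathbb E[y_{i,\tau}]=\sum_{m=1}^d\theta_m(i)\,\tau^{-\rho_m},\tag{1}$$

with known exponents and unknown coefficients. They assume $\rho_m<1/2$, on the ground that faster terms are hidden by a confidence interval of width $\tau^{-1/2}$.

The motivating example leads to the boundary of this assumption. Algorithms that all converge on one function have the same limiting loss, and $\tau^{-1/2}$ is the standard rate of stochastic convex optimization. Such arms differ, to leading order, only in the coefficient of $\tau^{-1/2}$. *Can the best of them be identified, and at what cost?*

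The known bounds do not answer this. They have the form $\exp(-\widetilde\Omega(T/H_2))$, where $H_2=\max_j j\Delta_j^{-2}$ and $\Delta_j$ is the $j$-th gap after $T$ pulls. Here $H_2$ is at least of order $T$, so these bounds do not tend to zero. On the other hand, $n$ pulls carry information proportional to $\sum_{\tau\le n}1/\tau\approx\log n$, which diverges. For any faster rate the corresponding sum converges, and the error cannot vanish. We therefore call $\tau^{-1/2}$ the *critical* rate.

**Contributions.** Let $\theta_1<\theta_2\le\dots\le\theta_K$ be the coefficients of $\tau^{-1/2}$, let $\sigma_0$ be the noise level, and put $C_j=(\theta_j-\theta_1)^2/(2\sigma_0^2)$. Our main result (Sections 4 and 5) is that, on every instance, the optimal error probability under Gaussian noise is

$$T^{-\mathcal E_T}e^{O(\sqrt{\log T})},\qquad \mathcal E_T=\min_{2\le j\le K}E\Big(C_j,\frac{\log j}{\log T}\Big),\tag{2}$$

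where $E$ is given by the first applicable line of

$$E(C,\kappa)=\begin{cases}(C-1)(1-\kappa)&\text{if }\kappa>\max\{1/2,\,1/C\},\\ C/2-\kappa&\text{if }\kappa\le C/4,\\ (\sqrt C-\sqrt\kappa)_+^2&\text{otherwise.}\end{cases}\tag{3}$$

One algorithm attains (2) on all instances, so there is no price for adaptation in the exponent. In Section 6 we locate the budget threshold for equal gaps, find the limiting error probability inside the threshold window, and determine the fixed-confidence exponent. In Section 7 we show that a self-similar noise model makes every leading exponent in (1) critical. All proofs are in Section A.

## 2 RELATED WORK

Takemori et al. (2024) combine Sequential Halving (SH; Karnin et al., 2013) with regression in the model (1). Namura and Takemori (2026) extend this approach to local search. Mussi et al. (2024) treat general monotone and concave reward curves. Their elimination algorithm averages a fixed fraction of the latest observations. At the critical rate this average has bounded signal-to-noise ratio, so the error stays bounded away from zero even for two arms. The prefix averages used by Baby et al. (2027) also have bounded signal-to-noise ratio here. Cella et al. (2021) study regret, rather than error probability, for a single power law with arm-specific limits. To our knowledge, no earlier work determines the error probability at the critical rate.

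For stationary bandits, no algorithm has the optimal error exponent on all instances at once. Carpentier and Locatelli (2016), Degenne (2023), and Goldberger (2026) prove versions of this statement with a loss of order $\log K$. Standard finite-budget analyses also lose constant factors in the exponent. At the critical rate such a constant costs a power of $T$, so we need arguments that lose none.

Several ingredients are classical. Consistency requires a divergent sum of squared mean differences (Kakutani, 1948; Wu, 1981). The last two lines of (3) form the reliability function of orthogonal signals in Gaussian noise (Gallager, 1968, Chapter 8), and Lemma 4.1 uses Gallager's bounding method. The first line of (3) is the new effect of the sampling budget. Our lower bound turns a limit on work into a list-decoding problem, as Jacobs and Berlekamp (1967) did for sequential decoding. It also alters the late samples of an arm, an idea of Simchowitz et al. (2017).

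## 3 PRELIMINARIES

### 3.1 Problem Setting

There are $K\ge2$ arms. The $\tau$-th pull of arm $i$ returns $y_{i,\tau}=\mu_i(\tau)+\varepsilon_{i,\tau}$, where

$$\mu_i(\tau)=f(\tau)+\theta_i\,\tau^{-1/2}+r_i(\tau).\tag{4}$$

The common curve $f$ is arbitrary, and $r_i$ is a remainder. The noise variables are independent. We rescale so that $\sigma_0=1$, and we regard every $y_{i,\tau}$ as defined whether or not it is observed.

We number the arms so that $\theta_1<\theta_2\le\dots\le\theta_K$, and call arm 1 the best arm. The arms are placed in $K$ *positions* in uniformly random order. The learner sees only positions, makes at most $T$ adaptive pulls, and recommends one position.

Let $\mathrm{err}^*_T$ be the infimum, over all algorithms, of the probability of missing arm 1 under $\mathcal N(0,1)$ noise. The infimum is taken separately for each instance. The competing algorithm may therefore know all the curves $\mu_i$, and lacks only their order.

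### 3.2 Assumptions

We assume that, for some constant $B$ and all $i$,

$$|\theta_i|\le B,\qquad\sum_{\tau\ge1}r_i(\tau)^2\le B^2.\tag{5}$$

In the fixed-budget setting we also assume $T\ge6K$. The noise is $\mathcal N(0,1)$, except in Section 4, where it need only be 1-subgaussian.

These assumptions cover the model (1) with bounded coefficients when the arms share all terms with $\rho_m<1/2$. The terms with $\rho_m>1/2$ form the remainder, and their exponents need not be known. Arm 1 then has the smallest expected loss at every sufficiently large target pull count, so it is also the best arm in the sense of Takemori et al. (2024). We do not need monotonicity. Since our lower bounds hold on each instance, they hold in particular for decreasing convex losses.

### 3.3 Problem Complexity

For $C>0$ and $\kappa\in[0,1]$, put

$$\psi(\lambda)=\frac{\lambda C}{1+\lambda}-\lambda\kappa.$$

Then (3) can be rewritten as

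$$E(C,\kappa)=\begin{cases}\max\{\psi(\lambda):(C-1)_+\le\lambda\le1\}&\text{if }C\le2,\\ \min\{\psi(1),\psi(C-1)\}&\text{if }C>2.\end{cases}\tag{6}$$

Indeed, $\psi$ is concave, with stationary point $\sqrt{C/\kappa}-1$ when $\kappa>0$. Also $\psi(1)=C/2-\kappa$ and $\psi(C-1)=(C-1)(1-\kappa)$, and their difference is $(C-2)(\kappa-1/2)$. By (6), $E(C,\cdot)$ is non-increasing and Lipschitz with constant $\max\{1,C-1\}$.

We have $E(C,\kappa)>0$ exactly when $\kappa<\min\{1,C\}$. Hence $\mathcal E_T>0$ exactly when $T$ exceeds

$$H_{\mathrm{crit}}=\max_{2\le j\le K}j^{\max\{1,\,1/C_j\}}.$$

This quantity replaces $H_2$. The inverse squared gap, which multiplies $j$ in $H_2$, now appears in the exponent of $j$.

### 3.4 Notation

We write $L=\log T$ and $h_n=\sum_{\tau\le n}1/\tau$, so that $\log n\le h_n\le1+\log n$. The standard normal upper tail is $\bar\Phi$, and $x_+=\max\{x,0\}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $B$.

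## 4 CRITICAL LOSS MODEL

### 4.1 Estimators

The *score* of arm $i$ after $n$ pulls is

$$S_i(n)=\sum_{\tau\le n}\tau^{-1/2}y_{i,\tau}.$$

It is a multiple of the least squares estimator for the single feature $\tau^{-1/2}$. We compare scores only at equal pull counts, so $f$ cancels. Put $Z_i=h_n^{-1/2}\sum_{\tau\le n}\tau^{-1/2}\varepsilon_{i,\tau}$. These variables are independent and 1-subgaussian, and they are standard normal under Gaussian noise. By (5) and the Cauchy–Schwarz inequality,

$$\frac{S_j(n)-S_1(n)}{\sqrt{h_n}}=\sqrt{2C_jh_n}+Z_j-Z_1+b_{j,n},\qquad|b_{j,n}|\le2B.\tag{7}$$

The next lemma bounds the chance that many arms overtake the best one.

**Lemma 4.1.** *Let $X_0,\dots,X_N$ be independent and 1-subgaussian. For $y\in\mathbb R$, an integer $1\le k\le N$, and $0\le\lambda\le k$,*

$$P\big(\#\{i\ge1:X_0-X_i\ge y\}\ge k\big)\le\Big(\frac{eN}k\Big)^{\lambda}\exp\Big(-\frac{\lambda}{1+\lambda}\cdot\frac{y_+^2}2\Big).$$

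### 4.2 Proposed Method and Upper Bounds

Let $R=\lceil\log_2K\rceil$ and $k_r=\lceil K/2^r\rceil$.

> **Algorithm 1** SH with weighted scores
>
> **Input:** budget $T$, number of arms $K$. All arms start active.
>
> **for** $r=1,\dots,R$ **do**
> - Pull each active arm $t_r=\big\lfloor T/(r(r+1)k_{r-1})\big\rfloor$ more times.
> - With $n_r=t_1+\dots+t_r$, keep the $k_r$ active arms with the smallest scores $S_i(n_r)$.
>
> **Output** the remaining arm.

The algorithm uses at most $T$ pulls. Since $r(r+1)k_{r-1}\le6K\le T$, every $t_r$ is positive. It follows that

$$n_r\ge\frac{T}{4r(r+1)k_r}\qquad\text{and}\qquad n_r\ge\frac{2^{r-1}}{r(r+1)}.\tag{8}$$

This is the least squares version of SH from Takemori et al. (2024), run with the excluded exponent $1/2$ and with unequal phase budgets. Unequal budgets are a known device (Even-Dar et al., 2006; Zhao et al., 2023), and they matter here only when $T$ is close to $K$. Let $\mathrm{err}_T$ be the error probability of Algorithm 1.

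**Theorem 4.2.** *There is a constant $c$, depending only on $B$, such that on every instance with 1-subgaussian noise,*

$$\mathrm{err}_T\le T^{-\mathcal E_T}e^{c\sqrt{\log T}}.$$

The lines of (3) describe different ways to fail. In the last two lines, the dominant error occurs in the final phases, after almost all the available information has been collected. In the first line, it occurs earlier: the best arm starts badly and is dropped while polynomially many arms remain.

## 5 LOWER BOUNDS

### 5.1 Reduction to a Ranking Problem

No algorithm can pull $k$ arms more than $T/k$ times each. It must therefore form a short list from the early losses. The next lemma shows that no adaptive way of doing so is much better than ranking by score.

**Lemma 5.1.** *Let $J\subseteq\{2,\dots,K\}$ satisfy $|\theta_i-\theta_{i'}|\le L^{-1/2}$ for all $i,i'\in J$. Let $1\le k\le|J|$, $n=\lfloor T/k\rfloor$, and*

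$$p=P\big(\#\{i\in J:S_i(n)<S_1(n)\}\ge k\big).$$

*For each $M\ge1$ there is a constant $c=c(B,M)$ such that*

$$\mathrm{err}^*_T\ge e^{-c\sqrt L}\,(p-T^{-M}).$$

*If all remainders vanish and the $\theta_i$, $i\in J$, are equal, then $\mathrm{err}_T^*\ge p$.*

### 5.2 Lower Bounds

**Theorem 5.2.** *There is a constant $c$, depending only on $B$, such that on every instance,*

$$\mathrm{err}^*_T\ge T^{-\mathcal E_T}e^{-c\sqrt{\log T}}.$$

Theorems 4.2 and 5.2 together prove (2). The lower bound places no restriction on how an algorithm allocates its pulls.

The order $\sqrt{\log T}$ of the correction cannot be improved under (5). For two arms, adding a constant multiple of $h_T^{-1/2}$ to $\theta_2$ changes $\mathcal E_T\log T$ by order $\sqrt{\log T}$. On the first $T$ pulls, a remainder of bounded norm can cancel this change.

## 6 PHASE TRANSITIONS

### 6.1 The Budget Threshold

Consider the *equal-gap instance*, in which all remainders vanish and $C_2=\dots=C_K=C$.

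**Theorem 6.1.** *Fix $C>0$ and let $K\to\infty$. The following statements hold for both $\mathrm{err}_T$ and $\mathrm{err}_T^*$.*

*(i) If $C>1$, the error tends to zero if and only if $T/K\to\infty$.*

*(ii) If $C=1$ and $\log T=\log K+(z+o(1))\sqrt{2\log K}$ with $z\ge0$, the error tends to $2\bar\Phi(z)$.*

*(iii) If $C<1$ and $C\log T=\log K+(z+o(1))\sqrt{2\log K}$ with $z\in\mathbb R$, the error tends to $\bar\Phi(z)$.*

For comparison, suppose that every arm is pulled $n$ times. The best decision is then the arm with the smallest score. The maximum of $K-1$ standard normals is $\sqrt{2\log K}+o_P(1)$, so by (7) the error is

$$\bar\Phi\big(\sqrt{2Ch_n}-\sqrt{2\log K}\big)+o(1).$$

Taking $n=\lfloor T/K\rfloor$ shows that uniform allocation needs a budget of $K^{1+1/C+o(1)}$. Adaptivity thus saves a power of $K$ even with equal gaps. Taking $n=T$ describes a learner with $K$ times our budget. For $C<1$ this learner has the same limiting error as Algorithm 1, and for $C=1$ it has exactly half.

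### 6.2 Fixed Confidence

Now the learner knows $B$ and chooses its total number of pulls $\mathcal T$. It is *$\delta$-correct* if it stops with a wrong answer with probability at most $\delta$, for every instance satisfying (5) and every order of the arms. For stationary arms, the optimal expected stopping time is of order $\log(1/\delta)$ (Garivier and Kaufmann, 2016).

**Theorem 6.2.** *Fix an instance and $q>0$, and put $a=C_2/2$.*

*(i) If $q>a$ and $\delta<1/2$, every $\delta$-correct algorithm has $\mathbb E[\mathcal T^q]=\infty$. The same holds for $q=a$ if $2\delta<\bar\Phi(\sqrt2B)$.*

*(ii) If $q<a$, the infimum of $\mathbb E[\mathcal T^q]$ over $\delta$-correct algorithms is $\delta^{-q/(a-q)+o(1)}$ as $\delta\to0$. One algorithm attains this rate for all instances and all $q<a$.*

Take $q=1$ and $\delta$ small. In the original units, the best arm can be certified in finite expected time exactly when $\theta_2-\theta_1>2\sigma_0$. Below this level Algorithm 1 still finds the best arm with vanishing error, but every rule that certifies its answer has infinite expected cost.

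## 7 SELF-SIMILAR NOISE MODEL

With independent noise, only the exponent $1/2$ is critical. However, the fluctuations of an optimization run can persist over time and shrink with the loss. A simple model of this is

$$y_{i,\tau}=f(\tau)+\sum_{m=1}^d\theta_m(i)\tau^{-\rho_m}+\tau^{-\rho_1}\xi_{i,\tau},\qquad\operatorname{Cov}(\xi_{i,s},\xi_{i,\tau})=(s/\tau)^\alpha\quad(s\le\tau).\tag{9}$$

Here $0\le\rho_1<\dots<\rho_d$ and $\alpha>0$. The $\xi_i$ are independent centered Gaussian sequences, and the learner knows $\rho_1$ and $\alpha$. Each $\xi_i$ is an Ornstein–Uhlenbeck process in the time $\log\tau$. Such processes describe the normalized iterate errors of stochastic approximation with steps of order $1/\tau$ (Kushner and Yin, 2003, Chapter 10).

**Proposition 7.1.** *Suppose that the coefficients in (9) are bounded. A known, invertible, causal linear transformation of each arm's losses turns (9) into the model (4)–(5), with independent $\mathcal N(0,1)$ noise and $\theta_i=\sqrt{\alpha/2}\;\theta_1(i)$. The constant $B$ depends only on $\alpha$, the exponents, and the bound on the coefficients.*

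Hence (2) holds in the model (9) for every $\rho_1$, with $C_j=\alpha(\theta_1(j)-\theta_1(1))^2/4$. Theorem 6.2 also carries over, because its lower bound uses only convex combinations of the given curves. So does Theorem 6.1 when $d=1$, as explained in Section A.5.

## 8 CONCLUSION

We determined the optimal error exponent of decreasing bandits at the critical rate on every instance, and showed that a single halving algorithm attains it. We also found phase transitions at $C=1$ for the budget and at $C=2$ for the expected stopping time. Our lower bounds assume Gaussian noise, and Theorem 6.1 assumes equal gaps. Threshold laws for general gap profiles, and the fixed-confidence problem with a growing number of arms, remain open.

# Appendix

## A PROOFS

In Sections A.1 and A.2, we partition $[-B,B]$ into $Q=O(\sqrt L)$ intervals of length at most $L^{-1/2}$. A *group* is the set of suboptimal arms whose coefficients lie in one interval. We use two standard estimates, with absolute constants:

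$$\bar\Phi(x)\ge e^{-x_+^2/2-O(1+x_+)},\qquad\bar\Phi^{-1}(u)=\sqrt{2\log(1/u)}+O(1)\quad(0<u\le2/3).\tag{10}$$

### A.1 UPPER BOUNDS

*Proof of Lemma 4.1.* The bound is trivial for $y\le0$. Let $y>0$ and $u=y/(1+\lambda)$. Given $X_0$, the events $\{X_0-X_i\ge y\}$ are independent. Each has probability at most $g=\exp(u(X_0-y)+u^2/2)$. The conditional probability that at least $k$ of them occur is therefore at most

$$\min\{1,(eNg/k)^k\}\le(eNg/k)^\lambda.$$

Finally,

$$\mathbb E[g^\lambda]\le\exp\big(-\lambda uy+\lambda(1+\lambda)u^2/2\big)=\exp\Big(-\frac{\lambda y^2}{2(1+\lambda)}\Big).\qquad\square$$

*Proof of Theorem 4.2.* Suppose that arm 1 is eliminated in phase $r$, and put $n=n_r$. Then at least $k_r$ other arms satisfy $S_i(n)\le S_1(n)$. Some group contains at least $k=\lceil k_r/Q\rceil$ of them.

Fix the phase and a group of size $N\ge k$, and let $p$ be the probability that the group contains $k$ such arms. Let $j$ be the largest index in the group. Put $C=C_j$ and $\kappa=(\log j)/L$. Since $N\le j$, we have $\log N\le\kappa L$.

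For $i$ in the group, $(\theta_j-\theta_i)\sqrt{h_n}=O(1)$. By (7), $S_i(n)\le S_1(n)$ implies $Z_1-Z_i\ge y$, where $y=\sqrt{2Ch_n}-O(1)$. By (8), $h_n\ge L-\log k-O(\log L)$. Hence

$$y_+^2/2\ge C(L-\log k)-O(\sqrt L).$$

For $0\le\lambda\le k$ with $\lambda=O(1)$, Lemma 4.1 now gives

$$\log p\le-L\psi(\lambda)-\lambda\Big(1-\frac C{1+\lambda}\Big)\log k+O(\sqrt L).\tag{11}$$

We choose $\lambda$ in three cases, recalling that $C\le2B^2$.

- If $C\le2$, take the maximizer in (6). Then $\lambda\le1\le k$ and $1+\lambda\ge C$, so the second term of (11) is non-positive.
- If $C>2$ and $k\ge C-1$, take $\lambda=C-1$. The second term vanishes.
- If $C>2$ and $k<C-1$, take $\lambda=1$. The second term is $O(1)$.

In each case $\psi(\lambda)\ge E(C,\kappa)\ge\mathcal E_T$, so $\log p\le-L\mathcal E_T+O(\sqrt L)$. A union bound over the $RQ=O(L^{3/2})$ choices of phase and group completes the proof. $\square$

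### A.2 LOWER BOUNDS

*Proof of Lemma 5.1.* Fix an algorithm. Condition on its random seed, and on the positions and losses of all arms outside $J\cup\{1\}$. The arms of $J\cup\{1\}$ are then assigned uniformly to the remaining positions. We consider only those positions.

*Step 1: the list.* Let $\Lambda$ be the set of positions that are recommended or are pulled more than $n$ times. Since $k(n+1)>T$, at most $k-1$ positions are pulled more than $n$ times. Thus $|\Lambda|\le k$. If the position of arm 1 is not in $\Lambda$, the algorithm errs.

*Step 2: altering the late losses.* Fix $i_0\in J$, and replace $\mu_1$ by

$$\mu_1'(\tau)=\mu_1(\tau)+(\theta_{i_0}-\theta_1)\tau^{-1/2}\,\mathbb 1\{\tau>n\}.$$

With the same noise, the original and altered runs agree until arm 1 is pulled for the $(n+1)$-th time. So the event that arm 1 is missing from $\Lambda$ is the same in both runs. The probability $p$ is also unchanged. We work in the altered instance from now on.

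Regard curves as vectors in $\mathbb R^T$, and put $g(\tau)=\tau^{-1/2}\mathbb 1\{\tau\le n\}$. For $i\in J$,

$$\mu_i-\mu_1'=(\theta_i-\theta_1)g+v_i,\qquad\|v_i\|\le2B+\sqrt{h_T/L}=O(1).$$

Let $Y_a\in\mathbb R^T$ be the losses at position $a$, so that its score after $n$ pulls is $\langle g,Y_a\rangle$. Define the event

$$G=\{|\langle v_i,Y_a-Y_b\rangle|\le\gamma\ \text{ for all }i\in J\text{ and all positions }a,b\}.$$

Given the assignment, each inner product is Gaussian with variance $O(1)$. Its mean is $O(\sqrt L)$, because any two curves are at distance $O(\sqrt L)$. There are at most $T^3$ triples $(i,a,b)$. So we can take $\gamma=c(B,M)\sqrt L$ with $P(G^c)\le T^{-M}$.

*Step 3: comparing posteriors.* Let $\pi_a$ be the posterior probability that arm 1 is at position $a$, given all the vectors $Y$. Suppose that $G$ holds and that $\langle g,Y_a\rangle\le\langle g,Y_b\rangle$ with $a\ne b$. Take any assignment with arm 1 at $b$, and let $i$ be the arm at $a$. Swapping these two arms changes the log-likelihood by

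$$\langle\mu_i-\mu_1',Y_b-Y_a\rangle=(\theta_i-\theta_1)\langle g,Y_b-Y_a\rangle+\langle v_i,Y_b-Y_a\rangle\ge-\gamma.$$

The swap is a bijection onto the assignments with arm 1 at $a$. Hence $\pi_a\ge e^{-\gamma}\pi_b$.

Let $\Lambda^\circ$ be the set of the $k$ positions with the smallest scores. Since $|\Lambda|\le k$, there is an injection from $\Lambda\setminus\Lambda^\circ$ into $\Lambda^\circ\setminus\Lambda$. On $G$ it gives

$$\sum_{a\notin\Lambda}\pi_a\ge e^{-\gamma}\sum_{b\notin\Lambda^\circ}\pi_b.$$

Both lists are functions of the vectors $Y$. The expectation of the left sum is therefore the probability that arm 1 is missing from $\Lambda$. The right sum is at most one and has expectation $p$. Thus the error probability is at least $e^{-\gamma}(p-T^{-M})$.

Under the additional assumptions of the lemma, every $v_i$ is zero. Then $G$ always holds with $\gamma=0$. $\square$

*Proof of Theorem 5.2.* Let $j$ attain the minimum in (2), and put $C=C_j$. Some group meets $\{2,\dots,j\}$ in a set $J$ of size $N\ge j/(2Q)$. Put $\kappa=(\log N)/L$. The Lipschitz property of $E$ gives

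$$L\,E(C,\kappa)\le L\,\mathcal E_T+O(\log L).\tag{12}$$

We claim that, for a suitable $k$, the probability in Lemma 5.1 satisfies

$$p\ge\exp\big(-L\,E(C,\kappa)-c_1\sqrt L\big),\qquad c_1=c_1(B).\tag{13}$$

By (7), an arm $i\in J$ has $S_i(n)<S_1(n)$ whenever $Z_1-Z_i>\sqrt{2Ch_n}+2B$. So for every real $z$,

$$p\ge P\big(\#\{i\in J:-Z_i\ge z\}\ge k\big)\cdot\bar\Phi\big(\sqrt{2Ch_n}+2B-z\big).\tag{14}$$

*Case 1: $\kappa\le\max\{1/2,1/C\}$.* Take $k=1$, so that $n=T$. Let $z=x\sqrt{2L}$ with $x=\max\{\sqrt C/2,\sqrt\kappa\}$. The first factor in (14) is at least $\frac12\min\{1,N\bar\Phi(z)\}$. By (10),

$$-\log p\le L\big[(x^2-\kappa)+(\sqrt C-x)_+^2\big]+O(\sqrt L).$$

The bracket equals $C/2-\kappa$ if $\kappa\le C/4$, and $(\sqrt C-\sqrt\kappa)_+^2$ otherwise. This proves (13).

*Case 2: $\kappa>\max\{1/2,1/C\}$.* Here $C>1$ and $N\ge2$. Put

$$s=\frac{C\kappa-1}{C-1}\in(0,\kappa],\qquad k=\lceil T^s/2\rceil.$$

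Then $k\le T^s$, $k\le2N/3$, and $h_n\le(1-s)L+2$. Choose $z$ with $\bar\Phi(z)=k/N$. A binomial variable with integer mean has that mean as a median, so the first factor in (14) is at least $1/2$. By (10), $z\ge\sqrt{2L(\kappa-s)}-O(1)$.

We have $\kappa-s=(1-\kappa)/(C-1)$ and $1-s=C(\kappa-s)$. The argument of $\bar\Phi$ in (14) is therefore at most

$$\sqrt{2L}\big(\sqrt{C(1-s)}-\sqrt{\kappa-s}\big)+O(1)=\sqrt{2L(C-1)(1-\kappa)}+O(1).$$

Now (10) proves (13).

Finally, $E(C,\kappa)\le C/2\le B^2$. With $M=B^2+c_1+1$, (13) gives $T^{-M}\le p/2$. The theorem follows from Lemma 5.1, (12), and (13). $\square$

### A.3 THE BUDGET THRESHOLD

*Proof of Theorem 6.1.* For a sequence of losses, let $\ell(n)$ be the log-likelihood ratio of the curve $\mu_1$ against $\mu_2$, based on the first $n$ losses. It is a decreasing affine function of the score. For a suboptimal arm, $\mathbb E[e^{\ell(n)}]=1$. For the best arm we can write, jointly in $n$,

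$$h_n-\ell(n)=U(h_n),\qquad U(t)=(1-C)t+\sqrt{2C}\,W(t),$$

where $W$ is a standard Brownian motion. Put $U^*=\max_{1\le n\le T}U(h_n)$ and $x=\log(T/K)$. We first prove that, for every $w>0$,

$$P(U^*\ge x+w)-2e^{1-w}\le\mathrm{err}_T^*\le\mathrm{err}_T\le P(U^*\ge x-w)+8R^3e^{-w}.\tag{15}$$

*The upper bound in (15).* Condition on the losses of the best arm, and let $\ell$ be its log-likelihood ratio. By Markov's inequality, a given suboptimal arm scores at least as well after $n_r$ pulls with probability at most $e^{-\ell(n_r)}$. A second application bounds the probability that $k_r$ arms do so by $Ke^{-\ell(n_r)}/k_r$. Using (8) and $n_r\le e^{h_{n_r}}$, we obtain

$$\mathrm{err}_T\le\mathbb E\min\Big\{1,\ \sum_{r=1}^R4r(r+1)\,e^{U(h_{n_r})-x}\Big\}.\tag{16}$$

On $\{U^*<x-w\}$ the sum is at most $8R^3e^{-w}$.

*The lower bound in (15).* Fix an algorithm. Let $P_a$ be the law with the best arm at position $a$, and let $P_0$ be the law with the curve $\mu_2$ at every position. Write $\ell_a$ for the log-likelihood ratio at position $a$. Let $\nu_a$ be the first $n\ge1$ with $h_n-\ell_a(n)\ge x+w$.

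Let $D_a$ be the event that $\nu_a\le T$ and the algorithm either recommends $a$ or pulls it more than $\nu_a$ times. The event $D_a\cap\{\nu_a=n\}$ does not depend on the losses at $a$ after the $n$-th. Indeed, we can decide it by running the algorithm until it stops or requests the next such loss. A change of measure gives

$$P_a(D_a)=\mathbb E_0\big[\mathbb 1_{D_a}e^{\ell_a(\nu_a)}\big]\le e^{1-w}\,\frac KT\,\mathbb E_0[\nu_a\mathbb 1_{D_a}].$$

We always have $\sum_a\nu_a\mathbb 1_{D_a}\le2T$: the recommended position contributes at most $T$, and the others at most their pull counts. Thus $K^{-1}\sum_aP_a(D_a)\le2e^{1-w}$. Under $P_a$ the algorithm errs on $\{\nu_a\le T\}\setminus D_a$, and $P_a(\nu_a\le T)=P(U^*\ge x+w)$. This proves (15).

For (ii) and (iii), take $w=(\log K)^{1/4}$. Both additive terms in (15) then vanish, and $w=o(\sqrt{\log K})$.

*(ii)* Here $U=\sqrt2\,W$ and $h_T\sim\log K$. The points $h_n/h_T$ form a grid in $[0,1]$ with vanishing mesh. By Brownian scaling, $U^*/\sqrt{2\log K}$ converges in law to $\max_{[0,1]}W$. Also $x/\sqrt{2\log K}\to z$. The reflection principle gives the limit $2\bar\Phi(z)$.

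*(iii)* The drift $1-C$ is positive. By time reversal, $U^*-U(h_T)$ is stochastically bounded by the supremum of a Brownian motion with fixed negative drift. It is therefore $O_P(1)$. Moreover,

$$U(h_T)-x=\log K-C\log T+\sqrt{2C}\,W(h_T)+O(1),$$

and $Ch_T\sim\log K$. So $(U^*-x)/\sqrt{2\log K}$ converges in law to $\mathcal N(-z,1)$, and the limit is $\bar\Phi(z)$.

*(i)* Put $\lambda=(C-1)/(2C)$ and $\eta=(C-1)^2/(4C)$, so that $\mathbb E[e^{\lambda U(t)}]=e^{-\eta t}$. Applying $\min\{1,\sum_r u_r\}\le\sum_r u_r^\lambda$ in (16) gives

$$\mathrm{err}_T\le(K/T)^\lambda\sum_{r=1}^R4r(r+1)\,n_r^{-\eta}.$$

By (8), the sum is bounded by a constant depending only on $C$. This proves sufficiency.

Conversely, suppose that $T\le mK$ along a subsequence. Apply the last statement of Lemma 5.1 with $J=\{2,\dots,K\}$ and $k=\lfloor K/2\rfloor$, so that $n\le3m$. With probability at least $1/2$, at least $k$ of the $Z_i$, $i\in J$, are negative. By (7), $\mathrm{err}_T^*\ge\frac12\bar\Phi(\sqrt{2Ch_n})$, which is bounded away from zero. $\square$

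### A.4 FIXED CONFIDENCE

*Proof of Theorem 6.2.* Put $A=\log(1/\delta)$, and fix the order of the arms.

*Lower bounds.* For $u\in[0,1)$, let $P_u$ be the law in which arms 1 and 2 have the curves $(1-u)\mu_1+u\mu_2$ and $u\mu_1+(1-u)\mu_2$. These instances satisfy (5). The best arm is 1 for $u<1/2$ and 2 for $u>1/2$.

The first $n$ rounds depend only on the first $n$ losses of each arm, whose law is continuous in $u$ in total variation. Letting $u\to1/2$ from each side gives $P_{1/2}(\mathcal T\le n)\le2\delta$. The mean vectors of these losses under $P_0$ and $P_{1/2}$ are at distance at most $\sqrt{2ah_n}+\sqrt2B$. By the Neyman–Pearson lemma,

$$\mathbb E[\mathcal T^q]\ge n^qP_0(\mathcal T>n)\ge n^q\,\bar\Phi\Big(\sqrt{2ah_n}+\sqrt2B-\bar\Phi^{-1}(2\delta)\Big).\tag{17}$$

Recall that $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$. Under either hypothesis of (i), the right side of (17) therefore tends to infinity with $n$.

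For $q<a$, take $n=\lceil\exp(aA/(a-q)^2)\rceil$. By (10), the logarithm of the right side is at least

$$\frac{qaA}{(a-q)^2}-\frac{q^2A}{(a-q)^2}-o(A)=\frac{qA}{a-q}-o(A).$$

*Upper bound.* In stage $l=1,2,\dots$, bring every arm to $n=2^l$ pulls, and put $\beta_l=\log(2Kl^2/\delta)$. Stop and recommend $i$ if

$$S_j(n)-S_i(n)>2\big(B+\sqrt{\beta_l}\big)\sqrt{h_n}\quad\text{for all }j\ne i.$$

By (7), recommending $i\ne1$ in stage $l$ requires $Z_1-Z_i>2\sqrt{\beta_l}$. This has probability at most $e^{-\beta_l}$. Summing over $i$ and $l$ shows that the rule is $\delta$-correct.

Again by (7), the probability $p_l$ of continuing past stage $l$ satisfies

$$p_l\le K\exp\Big(-\big(\sqrt{ah_n}-2B-\sqrt{\beta_l}\big)_+^2\Big).$$

Fix $\lambda\in(q/a,1)$ and $\epsilon>0$. For $u,v\ge0$, the Cauchy–Schwarz inequality gives

$$(u-v)_+^2\ge\lambda u^2-\frac{\lambda}{1-\lambda}v^2.$$

Also $(2B+\sqrt{\beta_l})^2\le(1+\epsilon)\beta_l+4B^2(1+1/\epsilon)$. Therefore

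$$p_l\le c\,2^{-\lambda al}\,(l^2/\delta)^{(1+\epsilon)\lambda/(1-\lambda)},$$

with $c$ independent of $l$ and $\delta$. Since $\lambda a>q$,

$$\mathbb E[\mathcal T^q]\le(2K)^q+\sum_{l\ge1}(K2^{l+1})^qp_l\le c'\,\delta^{-(1+\epsilon)\lambda/(1-\lambda)},$$

with $c'$ independent of $\delta$. Letting $\lambda\downarrow q/a$ and $\epsilon\downarrow0$ proves (ii). $\square$

### A.5 SELF-SIMILAR NOISE

*Proof of Proposition 7.1.* Put $a_\tau=(1-1/\tau)^\alpha$. The covariance in (9) is that of the recursion

$$\xi_{i,1}=\varepsilon_{i,1},\qquad\xi_{i,\tau}=a_\tau\xi_{i,\tau-1}+\sqrt{1-a_\tau^2}\,\varepsilon_{i,\tau},$$

with independent standard normal $\varepsilon_{i,\tau}$. Define $y'_{i,1}=y_{i,1}$ and

$$y'_{i,\tau}=\frac{\tau^{\rho_1}y_{i,\tau}-a_\tau(\tau-1)^{\rho_1}y_{i,\tau-1}}{\sqrt{1-a_\tau^2}}\qquad(\tau\ge2).$$

This map is lower triangular with nonzero diagonal, so it is causal and invertible. It sends the noise to $\varepsilon_{i,\tau}$ and sends $f$ to another common curve. It sends $\tau^{-\rho_1}$ to

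$$\sqrt{\frac{1-a_\tau}{1+a_\tau}}=\sqrt{\frac\alpha{2\tau}}+O_\alpha(\tau^{-3/2}).\tag{18}$$

For $m\ge2$, put $\epsilon=\rho_m-\rho_1>0$. The image of $\tau^{-\rho_m}$ has numerator $\tau^{-\epsilon}-a_\tau(\tau-1)^{-\epsilon}=O_{\alpha,\epsilon}(\tau^{-1-\epsilon})$. Its denominator is of order $\tau^{-1/2}$. The image is thus $O_{\alpha,\epsilon}(\tau^{-1/2-\epsilon})$, which is square-summable, as is the error term in (18). $\square$

For $d=1$, (18) shows that the transformed curves are a common curve plus $\theta_i g(\tau)$, where $g$ is known and $\sum_{\tau\le n}g(\tau)^2=\log n+O_\alpha(1)$. Use $g$ as the weight in the score, and use this sum in place of $h_n$. The last statement of Lemma 5.1 and the proof of Theorem 6.1 then change only by constant factors depending on $\alpha$, which do not affect the limits.
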